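# Self-Validating Confidence Widths in Linear Bandits and the Price of Learning Them Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper Confidence Bound (UCB) algorithms for linear bandits depend on a confidence width, and the width prescribed by theory is often too large. Yang and Toni proposed to learn a width $\hat\beta$ offline, subject to all confidence intervals being valid. They stated a $\tilde O(\hat\beta\sqrt{dT})$ regret bound and left the online case open. We show that no online algorithm has this guarantee in general, and we determine the loss. We assume Gaussian noise, and validity refers to runs of LinUCB or of its softmax version with a sufficiently large coldness parameter.

We first construct instances on which optimistic sampling keeps the intervals of exponentially many arms valid, in every round, with width $O(\log T)$. On such an instance, a fixed design with comparable standard errors needs width $\tilde\Omega(\sqrt d)$. We then show that an online learner cannot recognize such instances cheaply. With $K$ arms, the best online guarantee exceeds $\hat\beta\sqrt{dT}$ by the factor $\min\{d,\log K\}^{1/4}$, up to powers of $\log T$. This holds whenever $T\ge d^3$ and $\min\{d,\log K\}\ge C\log^4T$.

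## 1 Introduction

In a linear bandit, an agent repeatedly selects an arm $x\in\mathbb R^d$ and receives a noisy reward with mean $x^\top\theta$. UCB algorithms estimate $\theta$ by least squares and add $\beta$ standard errors to each estimated reward. If all the resulting intervals contain the true means, the regret over $T$ rounds is $\tilde O(\beta\sqrt{dT})$. Concentration inequalities ensure this for $\beta$ of order $\sqrt{d\log T}$ [1], but a smaller width may suffice on a given instance.

Yang and Toni [16] treat the width as a quantity to be learned. Their algorithm SoftUCB samples from a softmax of the upper confidence bounds. They train $\beta$ to maximize reward under the constraint that the intervals be valid for every arm and round. For offline training, which uses repeated runs on one instance, they state the bound $\tilde O(\hat\beta\sqrt{dT})$. They leave open the analysis of online training, which uses a single run.

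We ask whether any online algorithm can achieve the offline bound. The validity constraint gives some reason for hope. It excludes widths that earn a high reward with wrong intervals. Moreover, for a fixed design, the distribution of the estimation noise is known in advance, so an adequate width can be computed.

The answer is nevertheless negative. UCB prefers arms whose rewards it overestimates, and playing such an arm corrects the overestimate. We show that this feedback can keep the least-squares error far below its size under a fixed design. A small width is then valid because of the samples that it causes to be collected. This happens for some parameters and fails for others, and telling them apart is expensive.

Our contributions are as follows. All of them assume Gaussian noise and the coldness condition (2) below.

- We pad any finite symmetric arm set with extra coordinates, increasing its dimension by a factor $O(\log T)$. When the means of the padded arms are small compared with that of a baseline arm, every width $\beta\ge C\log T$ is valid (Theorem 1).
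- For $d\ge C\log^4T$, we give instances with gaps of order $\Delta$ on which a valid width has regret $\tilde O(d/\Delta)$. Every online algorithm with worst-case regret below $T\Delta/5$ pays $\tilde\Omega(d^2/\Delta)$ on one of them (Theorem 2).
- For $T\ge d^3$, we show that the quadratic dependence on $\hat\beta$ obtained by regret balancing is necessary (Theorem 3). If also $\min\{d,\log K\}\ge C\log^4T$, the price of learning the width online is $\tilde\Theta(\min\{d,\log K\}^{1/4})$ (Theorem 4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$ and $L=\log T$, and we assume $T\ge3$. Throughout,
$$q=\lceil C_0\log T\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log T$.

## 2 Related work

Our question comes from [16], which builds on the differentiable bandit policies of [4]. The closest positive result is regret balancing [2, 11]. Pacchiano et al. [11, Section 6.5] use it to tune the confidence parameter of OFUL online. Its cost is quadratic in the regret coefficient of the best base learner. Our upper bound applies their method, and we claim no novelty for the method. They require the whole confidence ellipsoid to be valid on every subset of rounds. Our lower bound concerns the arm-wise constraint of [16] and does not cover that stronger requirement.

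Trade-offs between easy and hard instances are known for unstructured bandits [7], general contextual bandits [10], and linear bandits of unknown dimension [17]. We use the baseline-arm argument from this line of work. The bound in [17] forces a product of two regrets to be of order $dT$. That is compatible with regret $\hat\beta\sqrt{dT}$ on every instance, since $\hat\beta\ge1$. Our problem needs a larger product, together with a proof that a small width is valid on the easy instances. Other related lower bounds concern tuning UCB in unstructured bandits [13] and estimating the optimal value of a linear bandit [18].

Ben Yahmed et al. [3] show that LinUCB can have sublinear regret on curved action sets even when its confidence sets are invalid. Hamidi and Bayati [5] show that adaptive sampling can bias least squares by order $\sqrt d$ standard errors. Theorem 1 gives an effect in the opposite direction: adaptivity removes a factor $\tilde\Omega(\sqrt d)$ from the simultaneous error.

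Our proofs borrow three further ideas. Sampling the arm of largest variance approaches a D-optimal design [15], and LinUCB has such limits when gaps are small [9]. Comparing the current iterate with earlier ones comes from last-iterate analyses of stochastic gradient descent [12]. Replacing a prior by a finite sample without changing the law of the observations is soft covering [6]. We make this last step uniform over adaptive algorithms through a VC bound.

## 3 Problem setting

An instance consists of a known finite set $\mathcal A$ in the unit ball of $\mathbb R^d$ and an unknown $\theta$ with $\|\theta\|_2\le1$. In round $t\in[T]$, the agent selects $x_t\in\mathcal A$ and observes $y_t=x_t^\top\theta+\varepsilon_t$. The $\varepsilon_t$ are independent $N(0,1)$ variables; this replaces the bounded rewards of [16]. With $\mu_*=\max_{x\in\mathcal A}x^\top\theta$, the regret is
$$R_T(\theta)=\mathbb E\sum_{t=1}^T(\mu_*-x_t^\top\theta).$$
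An *online algorithm* is any policy that knows $\mathcal A$ and $T$ but not $\theta$.

**SoftUCB.** Define
$$V_t=I+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s,\qquad U_t(x)=x^\top\hat\theta_t+\beta\|x\|_{V_t^{-1}}.$$
The index in [16] equals $U_t(x)$ minus a term that does not depend on $x$. Hence SoftUCB$(\beta)$ selects
$$x_{t+1}=x\quad\text{with probability proportional to }\exp(\gamma_tU_t(x)).\tag{1}$$
We fix any rule for choosing the coldness $\gamma_t$ from the history of the run, subject to
$$\gamma_t\ge\sqrt T\,\log(|\mathcal A|T^4).\tag{2}$$
The choice $\gamma_t=\infty$ is LinUCB. The regret theorem in [16] permits every $\gamma_t$ above a threshold, so it is compatible with (2). We do not analyze the particular coldness used in their experiments.

**Valid widths.** A width $\beta$ is *valid* for an instance if, with probability at least $1-1/T$, the run of SoftUCB$(\beta)$ satisfies
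$$|x^\top(\hat\theta_t-\theta)|\le\beta\|x\|_{V_t^{-1}}\qquad\text{for all }x\in\mathcal A,\ 0\le t\le T.\tag{3}$$
Condition (3) is the training constraint of [16]. Changing $\beta$ changes the data, so validity need not be monotone in $\beta$. We use the conservative benchmark
$$\hat\beta(\mathcal A,\theta)=\inf\{\beta\ge1:\text{ every }\beta'\ge\beta\text{ is valid}\}.$$
Our lower bounds therefore also hold for the infimum of all valid widths $\beta\ge1$.

**Lemma 1.** *Let $\beta\ge1$ be valid. With probability at least $1-2/T$, SoftUCB$(\beta)$ satisfies*
$$\sum_{t\le n}(\mu_*-x_t^\top\theta)\le5\beta\sqrt{dnL}\qquad\text{for all }n\le T.$$
*Moreover, $\hat\beta\le3\sqrt{dL}$ on every instance.*

The best valid width thus has regret $\tilde O(\hat\beta\sqrt{dT})$. Appendix A gives the standard argument. We include it because the proof in [16] applies the elliptical potential lemma to the largest standard error among all arms, whereas that lemma controls the played arms.

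## 4 Construction and Algorithm

We first describe arm sets on which small widths are valid. We then use them to separate the offline and online settings. Finally, we match the separation with an upper bound.

### 4.1 Padded Arm Sets

Let $\mathcal V=-\mathcal V\subset\mathbb R^k$ be finite and nonempty, with $\|v\|_2\le1/100$ for all $v\in\mathcal V$. Set $p=qk$ and
$$\operatorname{pad}(\mathcal V)=\big\{q^{-1/2}(\sigma e_j,\,v):\ \sigma\in\{\pm1\},\ j\in[p],\ v\in\mathcal V\big\}\subset\mathbb R^{p+k}.$$
A *padded arm set* in $\mathbb R^d$ consists of a baseline arm $e_0$, which is a coordinate vector, and $m\ge1$ copies of $\operatorname{pad}(\mathcal V)$, called *blocks*. The baseline and the blocks occupy disjoint sets of coordinates.

**Theorem 1 (self-validation).** *Let $\mathcal A$ be a padded arm set and let $T\ge d$. Suppose that $e_0^\top\theta=\Delta\ge0$ and that $|x^\top\theta|\le\Delta/(2q)$ for every other arm. For each $\beta\ge q$, the following hold together with probability at least $1-1/T$ under SoftUCB$(\beta)$.*

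1. *Condition (3) holds.*
2. *After $n$ plays in a block, every arm of that block has standard error $\|x\|_{V^{-1}}$ between $0.9$ and $1.001$ times $(q+n/p)^{-1/2}$.*
3. *If $\Delta>0$, the blocks receive at most $5d\beta^2/\Delta^2$ plays in total.*

*In particular, $\hat\beta\le q$. If $\Delta>0$, then also $R_T(\theta)\le11d\beta^2/\Delta$.*

Appendix B contains the proof. The threshold $q$ depends on neither $k$ nor $|\mathcal V|$.

The sampling rule is essential here. Take one block with $\mathcal V=\{\pm1/(100\sqrt k)\}^k$, where $k$ is a power of two, and let $\theta=0$. Consider the $2pk$ arms with $\sigma=1$ for which $v$ is proportional to a row of a fixed Hadamard matrix. Play them equally often, $n$ times in total, where $s:=n/(10^4qk)\ge1$.

The Gram matrix is then diagonal, and all arms of the block have standard error at most $\sqrt{(p+k)/n}$. The last $k$ coordinates of $\hat\theta$ are independent centered Gaussians with variance $s/(1+s)^2\ge1/(4s)$. The largest prediction error is at least $\sqrt{s/n}$ times their $\ell_1$ norm. It therefore exceeds $k/(4\sqrt n)$ with probability at least $1-e^{-ck}$. This fixed design needs width at least $\frac14\sqrt{k/(q+1)}$, whereas SoftUCB needs only $q$.

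### 4.2 Offline and Online Settings

We now take $\mathcal V$ to be a large sample of Gaussian vectors. A fresh Gaussian parameter is almost orthogonal to all of them, so Theorem 1 applies. A parameter equal to one of the sample points makes a block arm better than the baseline. The two cases are hard to distinguish.

**Theorem 2 (separation).** *Let $T\ge d$, and let $k$ be an integer with $q^3\le k\le d/(3q)$. There is a padded arm set $\mathcal A_k\subset\mathbb R^d$ with at most $e^k$ arms such that $\hat\beta(\mathcal A_k,\theta)\le q\sqrt k$ for all $\theta$. For each $0<\Delta\le\sqrt{k/d}/1500$, there is a set of parameters $\Theta_\Delta$ with the following properties.*

1. ***Offline.*** *For all $\theta\in\Theta_\Delta$, every $\beta\ge q$ is valid, and SoftUCB$(q)$ has regret at most $11dq^2/\Delta$.*
2. ***Online.*** *If an online algorithm satisfies*
$$\sup_{\theta\in\Theta_\Delta}R_T(\theta)\le10^{-7}\frac{dk}{q^3\Delta},$$
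*then $R_T(\theta')\ge T\Delta/5$ for some $\theta'$ with $\|\theta'\|_2\le1$.*

Appendix C contains the proof. Take $k=\lfloor d/(3q)\rfloor$ and any algorithm with worst-case regret below $T\Delta/5$. On some instance, its regret is at least $cd/\log^6T$ times the actual regret of SoftUCB with a valid width.

### 4.3 Theoretical Analysis

For the upper bound, we run regret balancing [2, 11] with a parameter $B\ge1$. Each base learner $i$ has a weight $\kappa_i$ and a claimed regret bound
$$\Phi_i(n)=C_1\big(\kappa_i\sqrt{dnL}+d^2\big),$$
where $C_1$ is a sufficiently large absolute constant.

> **Algorithm 1: Balancing over widths**
>
> **Base learners.** Include SoftUCB$(\beta)$ with weight $\beta$ for $\beta=B,2B,4B,\dots$, up to the first value exceeding $3\sqrt{dL}$. Also include phased elimination [8, Chapter 22] with weight $\max\{B,\sqrt{\log|\mathcal A|}\}$. Each learner sees only its own observations. All learners start active.
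>
> Let $n_i$ and $\bar y_i$ be the number of plays and the average reward of learner $i$. In each round:
>
> 1. Follow an active learner that minimizes $\kappa_i^2n_i$. If none is active, play any arm.
> 2. Deactivate each $i$ with $n_i\ge1$ for which some $j$ with $n_j\ge1$ satisfies
> $$\bar y_i+\Phi_i(n_i)/n_i+3\sqrt{L/n_i}<\bar y_j-3\sqrt{L/n_j}.$$

**Theorem 3 (the quadratic cost is necessary).** *Let $T\ge d^3$.*

*(a) For every $B\ge1$ and every instance, Algorithm 1 satisfies*
$$R_T(\theta)\le CL^{3/2}\max\Big\{B,\ \frac{\min\{\hat\beta^2,\log|\mathcal A|\}}B\Big\}\sqrt{dT}.$$

*(b) Let $k$ be as in Theorem 2, let $\bar\beta=q\sqrt k$, and let $B\ge q^{-3}$. Suppose that an online algorithm on $\mathcal A_k$ has regret at most $B\sqrt{dT}$ whenever $\hat\beta\le q$. Then some $\theta$ with $\hat\beta\le\bar\beta$ has*
$$R_T(\theta)\ge\frac{2\cdot10^{-8}}{q^5}\cdot\frac{\bar\beta^2}B\sqrt{dT}.$$

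Define the price of learning the width online by
$$\operatorname{Price}(d,K,T)=\sup_{|\mathcal A|\le K}\ \inf_{\text{online algorithms}}\ \sup_{\|\theta\|_2\le1}\ \frac{R_T(\theta)}{\hat\beta(\mathcal A,\theta)\sqrt{dT}}.$$

**Theorem 4 (the price).** *Let $D=\min\{d,\log K\}$. If $T\ge d^3$ and $D\ge3q^4$, then*
$$\frac{c\,D^{1/4}}{\log^3T}\le\operatorname{Price}(d,K,T)\le C\,D^{1/4}\log^2T.$$
*The upper bound requires only $T\ge d^3$ and $K\ge3$.*

Both theorems are proved in Appendix D. When $T$ is polynomial in $d$, the upper bound shows that a price polynomial in $d$ requires $\exp(d^{\Omega(1)})$ arms. A very large arm set is therefore unavoidable in our construction.

## 5 Conclusion

Under Gaussian noise and condition (2), the offline guarantee $\tilde O(\hat\beta\sqrt{dT})$ does not extend to the online setting. In the range of Theorem 4, the optimal loss is $\tilde\Theta(\min\{d,\log K\}^{1/4})$. The obstruction comes from widths that are valid for all arms and rounds, but only for parameters that are expensive to recognize.

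Our constants are large, so the results describe scaling with the dimension and make no prediction for small experiments. We leave open the exact logarithmic factors, and whether self-validation occurs without padding, for example on the Euclidean ball.

## 6 Broader Impact Discussion

This work is theoretical. It suggests caution when a confidence width is calibrated on a simulator. Correct coverage there may result from the sampling rule, and may fail on a system that produces almost the same data.

## Appendix A

Here we prove Lemma 1. Put $\xi=T^{-1/2}$. By (1) and (2), the selected index falls more than $\xi$ below the maximum with probability at most $|\mathcal A|e^{-\gamma_t\xi}\le T^{-4}$ in each round. Thus, with probability at least $1-T^{-3}$,
$$U_{t-1}(x_t)\ge\max_{x\in\mathcal A}U_{t-1}(x)-\xi\qquad\text{for all }t\in[T].\tag{4}$$

Let $w_t=\|x_t\|_{V_{t-1}^{-1}}\le1$. Under (3) and (4), we have $\mu_*-x_t^\top\theta\le2\beta w_t+\xi$. Also,
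$$\sum_tw_t^2\le2\sum_t\log(1+w_t^2)=2\log\det V_T\le4dL.$$
By Cauchy–Schwarz, the first $n$ rounds contribute at most $4\beta\sqrt{dnL}+\sqrt n\le5\beta\sqrt{dnL}$.

For any sampling rule, [1, Theorem 2] gives, with probability at least $1-\delta$,
$$\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{2\log(1/\delta)+\log\det V_t}\qquad\text{for all }t.\tag{5}$$
Taking $\delta=1/T$ shows that every $\beta\ge3\sqrt{dL}$ is valid. ∎

## Appendix B

Here we prove Theorem 1. Put $a=10^{-4}$ and $\nu=L/q\le1/C_0$. In this appendix, $C$ does not depend on $C_0$. We can therefore make $C\nu$ and $C/q$ smaller than any fixed positive constant.

The proof shows that the largest index in a block stays close to its smallest possible value, and that the standard errors in the block are almost equal. Together, these facts force all estimated rewards in the block to be small.

### Notation for one block

The Gram matrix is block diagonal, so the estimates in a block depend only on the plays in that block. Fix a block $\mathcal X$ and number its plays $i=1,\dots,N$, where $N\le T$. Let $V_n,\hat\theta_n,U_n$ refer to this block after $n$ plays, and write $\theta$ for its part of the parameter. Define
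$$w_n(x)=\|x\|_{V_n^{-1}},\qquad H_n=\max_{x\in\mathcal X}U_n(x),\qquad \omega_n=(q+n/p)^{-1/2},\qquad \bar\mu=\max_{x\in\mathcal X}|x^\top\theta|.$$
For the played arms, put
$$s_i=w_{i-1}(x_i),\qquad \rho_i=x_i^\top(\hat\theta_{i-1}-\theta).$$
Then $s_i^2\le2/q$, and $w_n(x)$ is nonincreasing in $n$.

Write the arms as $\sigma u_j+z$, where $u_j=q^{-1/2}(e_j,0)$ and $z\in\mathcal W=\{q^{-1/2}(0,v):v\in\mathcal V\}$. In particular, $x_i=\sigma_iu_{j_i}+z_i$. Let
$$c_j(n)=q+|\{i\le n:j_i=j\}|,\qquad f_j=qu_j.$$
We have $f_j^\top V_nf_j=c_j(n)$ and $f_j^\top(\sigma u_j+z)=\sigma$. By Cauchy–Schwarz,
$$w_n(\sigma u_j+z)\ge c_j(n)^{-1/2}\qquad\text{for }z\in\mathcal W\cup\{0\}.\tag{6}$$
The average of $c_j(n)$ over $j$ is $\omega_n^{-2}$. Since $\mathcal X=-\mathcal X$, it follows that
$$|x^\top\hat\theta_n|+\beta w_n(x)\le H_n\quad\text{for all }x\in\mathcal X,\qquad H_n\ge\beta\omega_n.\tag{7}$$

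For a vector $\vartheta$, let $Q_i(\vartheta)=\|\hat\theta_i-\vartheta\|_{V_i}^2$ and $\rho_i'=x_i^\top(\vartheta-\theta)$. The quantity $Q_i(\vartheta)$ is the ridge loss at $\vartheta$ minus the minimum ridge loss. At play $i$, the former increases by $(\varepsilon_i-\rho_i')^2$ and the latter by $(\varepsilon_i-\rho_i)^2/(1+s_i^2)$. Hence
$$Q_i(\vartheta)-Q_{i-1}(\vartheta)\le(\rho_i')^2-\rho_i^2+2\varepsilon_i(\rho_i-\rho_i')+2(\varepsilon_i^2+\rho_i^2)s_i^2.\tag{8}$$

### The good event

Put $g_{r,i}=x_i^\top(\hat\theta_{i-1}-\hat\theta_r)$ for $i>r$. With probability at least $1-1/T$, condition (4) and the following bounds hold in all blocks, for all $0\le r\le n\le N$ and all $j$:

- **(E1)** $2\sum_{i=r+1}^ng_{r,i}\varepsilon_i\le q^{-1}\sum_{i=r+1}^ng_{r,i}^2+CqL$.
- **(E2)** $2\sum_{i\le n}\rho_i\varepsilon_i\le\frac14\sum_{i\le n}\rho_i^2+CL$.
- **(E3)** $\sum_{i\le n}\varepsilon_i^2s_i^2\le2\sum_{i\le n}s_i^2+CL$, and every $\varepsilon_i^2\le CL$.
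- **(E4)** $\big|\sum_{i\le n:\,j_i=j}\sigma_i\varepsilon_i\big|\le C\sqrt{Lc_j(n)}$. Also, for every $\ell$, the first $\ell$ noise variables of the baseline sum to at most $C\sqrt{L\ell}$ in absolute value.

Indeed, for a predictable sequence $g_i$, the process $\exp(\lambda\sum g_i\varepsilon_i-\frac{\lambda^2}2\sum g_i^2)$ is a nonnegative supermartingale. Ville's inequality with $\lambda=1/q$ gives (E1), and with $\lambda=1/4$ it gives (E2). The first part of (E3) follows in the same way from $\mathbb Ee^{s^2\varepsilon^2}\le e^{2s^2}$ for $s^2\le1/4$. The remaining statements are Gaussian tail bounds. There are $O(T^3)$ events, and a suitable $C$ makes each fail with probability at most $T^{-10}$. The rest of the proof is deterministic on this event.

After $\ell$ plays, the baseline has error at most $(C\sqrt{L\ell}+1)/(1+\ell)$ and standard error $(1+\ell)^{-1/2}$. Its interval is therefore valid, and its index is always at least $\Delta$.

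Since $T\ge d\ge q+2$ and $p\ge q$, we have $\omega_n\ge\xi$. Thus (7) and $\beta\ge q$ give $\xi\le H_n/q$. If $n<N$, the block is played again, so (4) gives $H_n\ge\Delta-\xi$. Consequently,
$$\Delta\le2H_n,\qquad \bar\mu\le H_n/q,\qquad \xi\le H_n/q\qquad\text{for }n<N.\tag{9}$$

### Step 1: the largest index was recently small

We show that for each $n\le N$ there is $n'\le n$ with
$$H_{n'}\le(1+2a)\beta\omega_n.\tag{10}$$

Let $P_n=p\log(1+n/(pq))\le pL$. The first $p$ diagonal entries of $V_n$ are $c_j(n)/q$, and the other $k$ are at most $T$. Hadamard's inequality and the AM–GM inequality give
$$\log\det V_n\le P_n+kL=P_n+\nu p.$$
Since $s_i^2\le(1+2/q)\log(1+s_i^2)$,
$$\sum_{i\le n}s_i^2\le P_n+4\nu p\le2pL.\tag{11}$$

Sum (8) with $\vartheta=\theta$, and use $Q_0(\theta)\le1$, (E2) and (E3). This gives
$$0\le1-\Big(\frac34-\frac4q\Big)\sum_{i\le n}\rho_i^2+4\sum_{i\le n}s_i^2+CL.$$
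Hence $\sum_{i\le n}\rho_i^2\le CpL$.

By (4), (9) and $\beta\ge q$,
$$(1-2/q)H_{i-1}/\beta\le s_i+|\rho_i|/q.$$
Take Euclidean norms over $i\le n$, apply (11), and square. The result is
$$\sum_{i=0}^{n-1}H_i^2/\beta^2\le P_n+C\nu p.$$
On the other hand, $\sum_{i=0}^{n-1}\omega_i^2\ge\int_0^n(q+t/p)^{-1}dt=P_n$. Therefore
$$\sum_{i=0}^{n-1}\big(H_i^2/\beta^2-\omega_i^2\big)\le C\nu p,\tag{12}$$
and every summand is nonnegative by (7).

Let $W=ap\,\omega_n^{-2}\ge1$. We claim that some integer $n'\ge0$ in $[n-W,n]$ satisfies $H_{n'}^2\le(1+a)\beta^2\omega_{n'}^2$. If $n\le W$, take $n'=0$ and use $\|v\|_2^2\le a$. If $n>W$ and the claim fails, the last $\lfloor W\rfloor$ terms of (12) sum to at least $(W/2)a\omega_n^2=a^2p/2$. This contradicts (12).

Finally, $n'\ge n-W$ gives $\omega_{n'}^{-2}\ge(1-a)\omega_n^{-2}$. Since $(1+a)/(1-a)\le(1+2a)^2$, we obtain (10).

### Step 2: the largest index cannot climb back

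We show that
$$H_n\le(1+5a)\beta\omega_n\qquad\text{for all }n\le N.\tag{13}$$

Fix $n$, let $n'$ satisfy (10), and put $\Gamma=\beta\omega_n$. Suppose that (13) fails at $n$. Let $\tau\in(n',n]$ be the first index with $H_\tau>(1+5a)\Gamma$. By (7), (9) and (10),
$$\bar\mu,\ \xi\le2\Gamma/q,\qquad \beta w_i(x)\le(1+2a)\Gamma\quad\text{for }i\ge n',\ x\in\mathcal X.\tag{14}$$

Let $J=\lceil\log_2T\rceil\le2L$. For $l=0,\dots,J$, let $r_l$ be the last index in $[n',\tau)$ with
$$H_{r_l}\le(1+3a+la/J)\Gamma,$$
and put $t_l=\tau-r_l$. Then $T\ge t_0\ge\dots\ge t_J\ge1$, so some $l<J$ has $t_{l+1}\ge t_l/2$. Fix this $l$, and set $r=r_l$ and $\vartheta=\hat\theta_r$.

For $r<i\le\tau$, define
$$G_i=H_{i-1}-H_r,\qquad A_i=H_{i-1}-\beta s_i.$$
The choice of $r$ gives $G_i\ge0$, and the choice of $\tau$ gives $A_i\le2\Gamma$. By (4),
$$A_i-\xi\le x_i^\top\hat\theta_{i-1}\le A_i.$$
By (7) at index $r$ and the monotonicity of standard errors,
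$$|x_i^\top\vartheta|\le H_r-\beta s_i=A_i-G_i.$$
In particular, $G_i\le A_i$. Together with (14), these bounds yield $|\rho_i|,|\rho_i'|\le3\Gamma$ and
$$(\rho_i')^2-\rho_i^2\le(A_i-G_i)^2-A_i^2+C\Gamma^2/q\le-G_iA_i+C\Gamma^2/q.$$

There are $t_{l+1}-1$ plays with $r_{l+1}<i-1<\tau$. Each has $G_i\ge a\Gamma/J$ by the definition of $r_{l+1}$, and $A_i\ge a\Gamma$ by (14). For all other plays, $G_iA_i\ge0$.

We now bound the remaining terms in (8).

- By (E1), the terms $2\varepsilon_i(\rho_i-\rho_i')$ sum to at most $Ct_l\Gamma^2/q+CqL$.
- By (E3) and (14), $\varepsilon_i^2s_i^2\le CL\Gamma^2/q^2\le C\Gamma^2/q$.
- Since $s_i^2\le2/q$, we have $\rho_i^2s_i^2\le C\Gamma^2/q$.

Summing (8) from $Q_r(\vartheta)=0$ gives
$$Q_\tau(\vartheta)\le-\Big(\frac{t_l}2-1\Big)\frac{a^2\Gamma^2}J+\frac{Ct_l\Gamma^2}q+CqL\le\Gamma^2+CqL\le C\nu\beta^2.\tag{15}$$
The second inequality uses $a^2/(2J)\ge C/q$. The third uses $\Gamma^2\le\beta^2/q$ and $qL=\nu q^2\le\nu\beta^2$.

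Let $x$ maximize $U_\tau$ over $\mathcal X$. Since standard errors do not increase,
$$a\Gamma\le H_\tau-H_r\le U_\tau(x)-U_r(x)\le x^\top(\hat\theta_\tau-\vartheta)\le\frac{2\Gamma}\beta\sqrt{Q_\tau(\vartheta)}.$$
Thus $Q_\tau(\vartheta)\ge a^2\beta^2/4$, which contradicts (15). This proves (13).

### Step 3: no standard error is small

Fix $n<N$ and omit it from the notation. Choose $j_0$ with $c_{j_0}\le\omega^{-2}$, and let $z\in\mathcal W$. By (6), (7) and (13), both arms $u_{j_0}\pm z$ have standard error in $[\omega,(1+5a)\omega]$. Their estimated rewards are then at most $5a\beta\omega$ in absolute value, so $|z^\top\hat\theta|\le5a\beta\omega$.

Since $w(u_{j_0})\ge\omega$, the parallelogram law gives
$$w(z)^2\le\big((1+5a)^2-1\big)\omega^2\le11a\omega^2.$$
The function $U$ is convex, so
$$U(z)\le(5a+\sqrt{11a})\beta\omega\le0.034\,\beta\omega\qquad\text{for all }z\in\operatorname{conv}\mathcal W.\tag{16}$$

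Let the next play be $x_{n+1}=\sigma u_j+z$. Define
$$\bar x=Vf_j/c_j=u_j+\bar z,\qquad \bar z=c_j^{-1}\sum_{i\le n:\,j_i=j}\sigma_iz_i.$$
Here $\pm\bar z\in\operatorname{conv}\mathcal W$, because this convex set is symmetric. We have $w(\bar x)=c_j^{-1/2}$. By (E4),
$$|\bar x^\top\hat\theta|=c_j^{-1}\Big|\sum_{i\le n:\,j_i=j}\sigma_iy_i\Big|\le\bar\mu+C\sqrt{L/c_j}.$$
Now $x_{n+1}=\sigma\bar x+z-\sigma\bar z$, and $U$ is subadditive. Hence (4), (7) and (16) give
$$\beta\omega-\xi\le U(x_{n+1})\le\bar\mu+(\beta+C\sqrt L)c_j^{-1/2}+0.068\,\beta\omega.$$
By (9) and (13), $\bar\mu+\xi\le0.002\beta\omega$. Also $C\sqrt L\le0.01\beta$. It follows that $c_j^{-1/2}\ge0.92\,\omega$. Since $\omega^{-2}\ge q$, this gives $c_j+1\le1.2\,\omega^{-2}$.

Initially $c_j(0)=\omega_0^{-2}$, and $\omega_n^{-2}$ increases with $n$. By induction, $c_j(n)\le1.2\,\omega_n^{-2}$ for all $j$ and all $n\le N$. With (6), (7) and (13), we obtain
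$$0.9\,\omega_n\le w_n(x)\le1.001\,\omega_n\qquad\text{for all }x\in\mathcal X,\ n\le N.\tag{17}$$
This is part 2 of the theorem.

### Step 4: validity and regret

For $n=0$, we have $|x^\top(\hat\theta_0-\theta)|\le\|x\|_2=w_0(x)$. For $1\le n\le N$, equations (7), (13) and (17) give $|x^\top\hat\theta_n|\le0.11\beta\omega_n$. Equations (9) and (13) give $\bar\mu\le H_{n-1}/q\le0.1\beta\omega_n$. Therefore
$$|x^\top(\hat\theta_n-\theta)|\le0.21\beta\omega_n\le\beta w_n(x).$$
The baseline was treated above, so part 1 follows.

Suppose that $\Delta>0$ and $N\ge1$. Then $\Delta\le2H_{N-1}\le2(1+5a)\beta\omega_{N-1}$, so
$$N\le p\,\omega_{N-1}^{-2}\le5p\beta^2/\Delta^2.$$
Summing over blocks proves part 3. The baseline is optimal and every gap is at most $2\Delta$. Including the failure event, the regret is at most $10d\beta^2/\Delta+2\Delta\le11d\beta^2/\Delta$. ∎

## Appendix C

Here we prove Theorem 2. Put
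$$h=\frac k{2048q^2},\qquad M=\lceil e^{4h}\rceil,\qquad \pi_0=N(0,I_k/k).$$
Since $k\ge q^3$, we have $h\ge(C_0/2048)\log T$. Recall also that $k\le d\le T$.

### Step 1: the arm set

Let $\mathcal Q$ be the class of sets $\{g\in\mathbb R^k:P(g)>0\}$, where $P$ is a polynomial of degree at most two. Its VC dimension is at most the dimension of this space of polynomials, which is at most $3k^2$.

For a class of VC dimension $v$, the empirical measure of $M$ independent samples has expected uniform deviation at most $C\sqrt{v/M}$ [14, Theorem 8.3.23]. We can therefore fix points $g_1,\dots,g_M$ whose empirical measure $\pi_1$ satisfies
$$\sup_{E\in\mathcal Q}|\pi_1(E)-\pi_0(E)|\le Cke^{-2h}\le e^{-h}/100.\tag{18}$$

Let $\mathcal G=\{g_i:1/2\le\|g_i\|_2^2\le2\}$. The complement of this shell is a union of two sets in $\mathcal Q$. Its $\pi_0$-measure is at most $8/k$ by Chebyshev's inequality. Hence $\pi_1(\mathcal G)\ge0.97$.

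Set $\mathcal V=\{\pm g/200:g\in\mathcal G\}$. Let $\mathcal A_k$ be the padded arm set with
$$m=\Big\lfloor\frac{d-1}{(q+1)k}\Big\rfloor\ge\max\Big\{2,\frac d{2qk}\Big\}$$
blocks. It has at most $1+4dM\le e^k$ arms.

Apply (5) with $\delta=T^{-2}$ separately to the baseline and to each block. For any $\theta$, every width above $1+\sqrt{4L+2(q+1)kL}$ is then valid. Thus $\hat\beta\le q\sqrt k$.

### Step 2: the parameters

Given $g^1,\dots,g^m\in\mathbb R^k$, let $\theta$ have baseline coordinate $\Delta$ and component $(0,\,800\sqrt q\,\Delta g^b)$ in block $b$. Unused coordinates are zero. An arm in block $b$ with $v=\pm g/200$ has mean $\pm4\Delta g^\top g^b$. If every $\|g^b\|_2^2\le2$, then
$$\|\theta\|_2^2\le\Delta^2(1+1.28\cdot10^6qm)\le2\cdot10^6\Delta^2d/k\le1.$$

Call $g'$ *flat* if $\|g'\|_2^2\le2$ and $|g^\top g'|\le1/(8q)$ for all $g\in\mathcal G$. Chi-squared and Gaussian tail bounds give
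$$\pi_0(\text{not flat})\le e^{-k/8}+2Me^{-k/(256q^2)}\le5e^{-4h}\le\frac1{100T^2}.\tag{19}$$

Let $\Theta_\Delta$ consist of the parameters for which all $g^b$ are flat. Their block arms have means of absolute value at most $\Delta/(2q)$. Theorem 1 now proves the offline statement.

### Step 3: the two priors are hard to distinguish

Fix an online algorithm. Let $Z$ be its transcript of arms and rewards, and let $N_b$ be its number of plays in block $b$. Under $\mathbb P_0$, draw $g^1,\dots,g^m$ independently from $\pi_0$. Under $\mathbb P_b$, draw $g^b$ from $\pi_1$ instead. These laws are well defined even if $\|\theta\|_2>1$; we use regret bounds only when $\|\theta\|_2\le1$.

Let $\mathrm{TV}_b$ be the total variation distance between the laws of $Z$ under $\mathbb P_0$ and $\mathbb P_b$. We claim that
$$\mathrm{TV}_b\le\frac{16\Delta^2\,\mathbb E_0N_b}{kh}+0.02.\tag{20}$$

When block $b$ is played in round $t$, the mean reward is $\psi_t^\top g^b$, where $\psi_t$ is determined by the arm and $\|\psi_t\|_2^2\le32\Delta^2$. The likelihood of $Z$ depends on $g^b$ only through the factor
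$$\ell_Z(g)=\exp\sum_{t\text{ in block }b}\Big(y_t\psi_t^\top g-\tfrac12(\psi_t^\top g)^2\Big).$$
Put $F_Z=\ell_Z/\int\ell_Z\,d\pi_0$. Under $\mathbb P_0$, this is the posterior density of $g^b$ with respect to $\pi_0$. The likelihood ratio of the two transcript laws is $\int F_Z\,d\pi_1$.

For every transcript, all superlevel sets of $F_Z$ belong to $\mathcal Q$. Integrating (18) over levels in $(0,e^h)$ gives
$$\int F_Z\,d\pi_1\ge\int\min\{F_Z,e^h\}\,d\pi_0-0.01\ge\mathbb P_0\big(F_Z(g^b)\le e^h\mid Z\big)-0.01.$$
Consequently,
$$\mathrm{TV}_b=\mathbb E_0\Big(1-\int F_Z\,d\pi_1\Big)_+\le\mathbb P_0\big(\log F_Z(g^b)>h\big)+0.01.\tag{21}$$

The posterior under $\mathbb P_0$ is Gaussian with precision $kI+\sum\psi_t\psi_t^\top$. The mutual information between $g^b$ and $Z$ is the prior entropy minus the expected posterior entropy. Therefore
$$\mathbb E_0\log F_Z(g^b)=\tfrac12\mathbb E_0\log\det\Big(I+\tfrac1k\sum\psi_t\psi_t^\top\Big)\le\frac{16\Delta^2\,\mathbb E_0N_b}k.$$
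The negative part of $\log F_Z(g^b)$ has expectation at most $1$, since $u\log(1/u)\le1$ for $0<u\le1$. Apply Markov's inequality to the positive part in (21), and use $1/h\le0.01$. This proves (20).

### Step 4: regret

Suppose that the algorithm satisfies the hypothesis of the online statement. On $\Theta_\Delta$, every block arm has gap at least $\Delta/2$. By (19), $\mathbb P_0(\theta\notin\Theta_\Delta)\le1/(100T)$. Hence
$$\sum_b\mathbb E_0N_b\le2\cdot10^{-7}\frac{dk}{q^3\Delta^2}+0.01.$$
We have $mkh\ge dk/(4096q^3)$, $q^3\le k$ and $\Delta\le1/1500$. Averaging (20) gives
$$\frac1m\sum_b\mathrm{TV}_b\le0.014+0.001+0.02<0.05.$$

The events $\{N_b>T/2\}$ are disjoint and $m\ge2$. Thus the average of $\mathbb P_0(N_b\le T/2)$ over $b$ is at least $1/2$. It follows that some $b$ has $\mathbb P_b(N_b\le T/2)\ge0.45$.

With $\mathbb P_b$-probability at least $0.96$, we have $g^b\in\mathcal G$ and all other blocks are flat. In that case $\|\theta\|_2\le1$, and block $b$ contains an arm with mean $4\Delta\|g^b\|_2^2\ge2\Delta$. Every arm outside block $b$ then has gap at least $\Delta$.

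So, with probability at least $0.41$, the parameter lies in the unit ball and the sum of the gaps of the played arms is at least $T\Delta/2$. Some parameter in the unit ball therefore has expected regret at least $T\Delta/5$. ∎

## Appendix D

Here we prove Theorems 3 and 4.

### Proof of Theorem 3(a)

We follow the balancing argument of [11]. There are at most $CL$ base learners. Each uses only its own observations, so its plays can be coupled with an initial segment of a stand-alone run.

For phased elimination we use [8, Theorem 22.1], after rescaling rewards so that gaps are at most one. Take confidence parameter $T^{-2}$ and a union bound over $n\le T$. With probability at least $1-1/T$, the sum of the gaps of its first $n$ plays is at most
$$C\big(\sqrt{dn\log(|\mathcal A|T)}+d^2\big)\qquad\text{for all }n\le T.$$
The added term $d^2$ covers the rounding of the designs. Thus phased elimination meets its claimed bound.

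By Lemma 1, the first width on the grid that exceeds $\hat\beta$ meets its claimed bound with probability at least $1-2/T$. Let $\star$ be whichever of these two learners has the smaller weight. Then
$$B\le\kappa_\star\le\max\big\{B,\min\{2\hat\beta,\sqrt{\log|\mathcal A|}\}\big\}.\tag{22}$$

With probability at least $1-C/T$, learner $\star$ meets its claim and, for every learner and every $n$, the first $n$ noise variables sum to at most $3\sqrt{nL}$ in absolute value. Work on this event. In the deactivation test for $\star$, the left side is at least $\mu_*$ and the right side is at most $\mu_*$. So $\star$ stays active.

Fix a learner $i$ that is played. Just before its last play, let $n$ be its count and $n_\star$ the count of $\star$. Suppose that $n\ge1$. The selection rule gives $\kappa_i^2n\le\kappa_\star^2n_\star$, so $n_\star\ge1$. Learner $i$ passed the preceding test against $\star$. Its first $n$ plays therefore have total gap at most
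$$\Phi_i(n)+6\sqrt{nL}+\frac n{n_\star}\Big(\Phi_\star(n_\star)+6\sqrt{n_\star L}\Big).$$
We have $\kappa_i\sqrt n\le\kappa_\star\sqrt T$, $n/n_\star\le\kappa_\star^2/B^2$ and $d^2\le\sqrt{dT}$. The display is thus at most $C(\kappa_\star^2/B)\sqrt{dTL}$.

The last play of each learner adds at most $2$, and the failure event adds at most $C$ to the expected regret. Summing over learners and using (22) proves part (a). ∎

### Proof of Theorem 3(b)

Take
$$\Delta=10^{-7}\frac k{q^3B}\sqrt{\frac dT}.$$
Since $q^3B\ge1$ and $T\ge d^3\ge kd^2$, this value is allowed in Theorem 2. On $\Theta_\Delta$ we have $\hat\beta\le q$, so the regret there is at most $B\sqrt{dT}=10^{-7}dk/(q^3\Delta)$. Theorem 2 gives a parameter with regret at least
$$\frac{T\Delta}5=2\cdot10^{-8}\frac k{q^3B}\sqrt{dT}=\frac{2\cdot10^{-8}}{q^5}\cdot\frac{\bar\beta^2}B\sqrt{dT}.$$
Every parameter on $\mathcal A_k$ has $\hat\beta\le\bar\beta$. ∎

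### Proof of Theorem 4

For the upper bound, Lemma 1 gives
$$\min\{\hat\beta^2,\log K\}\le\hat\beta\min\{\hat\beta,\sqrt{\log K}\}\le3\hat\beta\sqrt{DL}.$$
Apply Theorem 3(a) with $B=(DL)^{1/4}$ and use $\hat\beta\ge1$. The ratio defining the price is at most $CD^{1/4}L^{7/4}$.

For the lower bound, take $k=\lfloor D/(3q)\rfloor$. Then $q^3\le k\le d/(3q)$ and $|\mathcal A_k|\le e^k\le K$. Put
$$\lambda=10^{-4}k^{1/4}q^{-5/2}.$$
Suppose that an online algorithm on $\mathcal A_k$ has $R_T(\theta)\le\lambda\hat\beta\sqrt{dT}$ for all $\theta$. Apply Theorem 3(b) with $B=\lambda q\ge q^{-3}$. It gives a parameter with $\hat\beta\le q\sqrt k$ and
$$R_T(\theta)\ge2\cdot10^{-8}\frac k{q^4\lambda}\sqrt{dT}=2\lambda q\sqrt k\,\sqrt{dT},$$
which is a contradiction. Hence $\operatorname{Price}(d,K,T)\ge\lambda\ge cD^{1/4}/\log^3T$. ∎
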